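# Maximum likelihood estimation in the sparse Rasch model under adaptive testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Item response data are often sparse because a computer chose each question from the earlier answers. The existing theory of the joint maximum likelihood estimator (MLE) in the sparse Rasch model assumes instead that the design is independent of the responses. We determine the behaviour of the MLE under adaptive testing when the numbers of individuals, items and responses per individual all diverge. The MLE stretches the whole latent scale by the factor $1+1/\nu$, where $\nu$ is the information lost through imperfect targeting, counted in items. If each of $n$ items is drawn within distance $h$ of the current ability estimate, then $\nu=\log n+nh^2/12$. For a tightly targeted test, the error is therefore of exact order $1/\log n$. If the opening responses are missing from the data, the MLE can be inconsistent although every degree diverges. Wald intervals are valid if and only if $h\gg n^{-1/4}$. We also show that one suitably weighted anchor item restores the accuracy of an oracle.

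## 1 Introduction

Large educational data sets record the answers of many individuals to small subsets of a large item bank. In the Rasch model (Rasch, 1960),

$$\mathbb P(\text{individual } i \text{ answers item } j \text{ correctly})=\mu(\alpha_i-\beta_j),\qquad \mu(x)=\frac{e^x}{1+e^x},$$

where $\alpha_i$ is an ability and $\beta_j$ is a difficulty. The joint MLE estimates all these parameters together and needs no model for the population.

For complete tests of length $n$, its bias is traditionally corrected by the factor $(n-1)/n$ (Wright and Douglas, 1977). Haberman (1977) proved consistency and asymptotic normality when both dimensions grow, and Chen et al. (2023) treated fixed incomplete designs. Peng et al. (2025) studied Erdős–Rényi designs with $r$ individuals and a comparable number of items. They obtained the entrywise error $\sqrt{\log r/n}$ when each individual gives about $n\ge C\log r$ responses, and they proposed Wald intervals. Later results cover pairing estimators (Yang and Ma, 2026a) and general comparison graphs (Han et al., 2026; Yang and Ma, 2026b).

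These results require the responses to be independent given the design. Adaptive tests violate this requirement, since a correct answer leads to a harder question. The issue is visible in Peng et al. (2025), who analyse the logs of a tutoring platform as an Erdős–Rényi sample. Adaptive selection leaves the form of the likelihood unchanged, so one might expect it to be harmless for long tests. We show that it is not.

This study makes three contributions. First, we prove that the MLE exists under adaptive testing and find its error. The leading term is a dilation of the scale, with a constant that depends on neither the ability distribution nor the difficulty distribution. For tight targeting, the dilation factor is $1+(1+o(1))/\log n$. Second, we find the exact threshold for the central limit theorem: the test must lose much more than $\sqrt n$ items' worth of information. Third, we give a convex estimator that has oracle accuracy below this threshold, at the cost of one extra item.

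Several earlier studies are closely related. Chang and Ying (2009) analysed the ability estimate of one individual in an adaptive test with known items. For multistage tests, it is known that marginal likelihood remains valid and that conditional likelihood must be modified (Glas, 1988; Eggen and Verhelst, 2011; Zwitser and Maris, 2015). Simulations have shown inflated slopes in adaptive psychophysical experiments (Kaernbach, 2001) and inflated Elo ratings under adaptive item selection (Bolsinova et al., 2025). The underlying mechanism is the feedback bias of panel models (Nickell, 1981; Fernández-Val and Weidner, 2016). In the standard panel setting this bias has order $1/n$, because the variation of the regressors within an individual grows linearly. An adaptive test is built to remove that variation. To our knowledge, the resulting asymptotic behaviour of the joint MLE has not been derived before.

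The proofs use several classical ideas. The logarithmic cost of adaptive targeting goes back to Lai and Robbins (1979). We compute biases by differentiating with respect to the parameter and integrating by parts, as in Woodroofe (1989) and the van Trees inequality (Gill and Levit, 1995). Entrywise bounds come from the truncation method of Stampacchia (1965). As in Peng et al. (2025), existence is proved by showing that a restricted MLE is interior.

Section 2 states the results, Section 3 discusses their scope, and Section 4 contains the proofs.

*Notations.* We write $a\lesssim b$ if $a\le Cb$, and $a\asymp b$ if also $b\lesssim a$. The positive constants $c,C$ depend only on the fixed quantities in the assumptions. Limits are taken as $r\to\infty$. The symbol $\|\cdot\|_q$ denotes the $L^q$ norm of a random variable or a function, and $\operatorname{osc}F=\max F-\min F$.

## 2 Main results

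There are $r$ individuals and $t$ items. Fix a compact interval $I$. The abilities $\alpha_1,\dots,\alpha_r$ are independent with a density $\pi$ on $I$ that is positive and continuously differentiable. For the items, fix a positive continuous density on $I$ and cut $I$ into intervals $I_1,\dots,I_t$ of equal mass. The difficulty $\beta_j$ is any fixed point of $I_j$. Write $\theta^*=(\alpha,\beta)$.

Individuals are tested independently by the same rule. Step $k=1,\dots,n$ of a test proceeds as follows.

1. A target $\tau_k\in I$ is computed from the earlier items and responses of that individual.
2. An item $j_k$ is drawn uniformly from the set $A_k$ of unused items with $|\beta_j-\tau_k|\le h$.
3. A response $y_k\in\{0,1\}$ is generated by the Rasch model.

Drawing at random among the best-matched items is a standard form of exposure control (Kingsbury and Zara, 1989). The test thus runs on a correctly calibrated bank, and an analyst estimates the parameters afresh from the responses.

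The analyst retains steps $k_0,\dots,n$. The main case is $k_0=1$. Larger values describe data from which a placement phase is missing.

### 2.1 Maximum likelihood estimation

Regard individuals and items as nodes, and each retained response as an edge $e=(i,j)$. The MLE $\hat\theta$ minimises

$$\ell(\theta)=\sum_{e=(i,j)}\big\{\log(1+e^{\theta_i-\theta_j})-y_e(\theta_i-\theta_j)\big\}$$

over $\mathbb R^{r+t}$. Since a common shift is not identified, we measure errors by

$$|\delta|_\infty=\min_{s\in\mathbb R}\max_u|\delta_u-s|,\qquad |\delta|_2^2=\min_{s\in\mathbb R}\Big\{\frac1r\sum_i(\delta_i-s)^2+\frac1t\sum_j(\delta_j-s)^2\Big\}.$$

For a node $u$, put

$$T_u=\sum_{e\ni u}\{y_e-\mu(\alpha_i-\beta_j)\},\qquad W_u=\sum_{e\ni u}\mu'(\alpha_i-\beta_j).$$

The *oracle error* is $\omega=(\xi,\zeta)$, where $\xi_i=4T_i/n$ and $\zeta_j=-T_j/\mathbb EW_j$. To first order, it is the error made in estimating each parameter when all the others are known.

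### 2.2 Consistency and bias of the MLE

**Condition 1.** $t\lesssim r$, $\ n\ge(\log r)^4$, $\ th/n\to\infty$, $\ nh^2\to\infty$ and $k_0h^2\to0$.

**Condition 2.** $\mathbb P(\sqrt k\,|\tau_k-\alpha|\ge s\mid\alpha)\le Ce^{-cs^2}$ for all $k\le n$, $s>0$ and $\alpha\in I$.

**Condition 3.** $\sum_{k=k_0}^n\mathbb E(\tau_k-\alpha)^2\le(4+o(1))\log(n/k_0)$.

Condition 1 allows both $r\asymp t$ and $r/t\to\infty$. It implies $h\to0$, and it lets $nh^2$ diverge arbitrarily slowly. Condition 2 says that the target tracks the ability at the usual rate. Condition 3 says that it does so efficiently, since one response carries information at most $1/4$. The standard adaptive test satisfies both.

**Proposition 1.** *Let $\tau_1\in I$ be fixed, and let $\tau_{k+1}$ maximise over $I$ the likelihood of the ability given the first $k$ responses. Under Condition 1, this rule satisfies Conditions 2 and 3.*

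Define

$$\nu=\log(n/k_0)+nh^2/12 .$$

**Theorem 1 (Existence and order of the error).** *Under Conditions 1 and 2, with probability tending to one the MLE exists and is unique up to a shift. Moreover,*

$$|\hat\theta-\theta^*|_\infty=O_p\Big(\frac1\nu+\frac{(\log r)^{3/2}}{\sqrt n}\Big).$$

*If $\nu=o(\sqrt{n/\log r})$, then $\mathbb P(|\hat\theta-\theta^*|_\infty\ge c/\nu)\to1$ for some $c>0$.*

**Theorem 2 (Dilation of the scale).** *Under Conditions 1–3,*

$$\Big|\hat\theta-\Big(1+\frac1\nu\Big)\theta^*\Big|_\infty=o_p\Big(\frac1\nu\Big)+O_p\Big(\frac{(\log r)^{3/2}}{\sqrt n}\Big),\tag{1}$$

$$\Big|\hat\theta-\Big(1+\frac1\nu\Big)\theta^*-\omega\Big|_2=o_p\Big(\frac1\nu+\frac1{\sqrt n}\Big).\tag{2}$$

**Corollary 1.** *Use the rule of Proposition 1.*

*(a) If Condition 1 holds, $k_0=1$ and $nh^2=o(\log n)$, then*

$$\big|(\log n)(\hat\theta-\theta^*)-\theta^*\big|_\infty\to0\quad\text{in probability.}$$

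*(b) Let $t\lesssim r$, $n\ge(\log r)^4$ and $t/n^{3/2}\to\infty$. Take $h^2=K/n$ and $k_0=\lceil n/K^2\rceil$. There is $c>0$ such that, for every $\epsilon>0$ and every sufficiently large fixed $K$,*

$$\liminf_{r\to\infty}\mathbb P\big(\hat\theta\text{ exists and }|\hat\theta-\theta^*|_2\ge c/K\big)\ge1-\epsilon .$$

*In particular, the MLE is inconsistent.*

**Remark 1.** If $r\asymp t$, the response graph is connected and all degrees have order $n$, with probability tending to one (Lemma 6). An Erdős–Rényi design with degrees of this order gives the error $O_p(\sqrt{\log r/n})$ (Peng et al., 2025). For $n=\sqrt r$, that bound is $r^{-1/4}\sqrt{\log r}$, whereas the error in Corollary 1(a) has order $1/\log r$.

**Remark 2.** Under Conditions 1–3,

$$\sum_{k=k_0}^n\{1-4\,\mathbb E\mu'(\alpha-\beta_{j_k})\}=(1+o(1))\nu,\tag{3}$$

as shown in Section 4.5. The left side is the number of items lost relative to a perfectly targeted test. So the relative bias of the scale is the reciprocal of the quantity that an adaptive test tries to minimise.

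**Remark 3.** The proof makes the following picture precise. Move every parameter located at $a$ to $a+F(a)$. For an individual of ability $\alpha$, the expected profile log-likelihood changes by about $F'(\alpha)-\nu F'(\alpha)^2/2$. The linear term arises because lucky answers are followed by harder items. The maximum is at $F'=1/\nu$, whatever $\pi$ is.

### 2.3 Asymptotic normality of the MLE

Let $\hat W_u$ be $W_u$ evaluated at $\hat\theta$. The Wald statistic used by Peng et al. (2025) is

$$Z=\frac{(\hat\theta_u-\hat\theta_{u'})-(\theta^*_u-\theta^*_{u'})}{\hat s},\qquad \hat s^2=\frac1{\hat W_u}+\frac1{\hat W_{u'}}.$$

**Theorem 3 (Threshold for the central limit theorem).** *Assume Conditions 1–3. Let $u,u'$ be two fixed distinct individuals or, if $t\asymp r$, two distinct items chosen uniformly and independently of the data.*

*(a) If $\nu/\sqrt n\to\infty$, then $Z\to N(0,1)$ in distribution.*

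*(b) If $\nu\asymp\sqrt n$, then $Z-(\theta^*_u-\theta^*_{u'})/(\nu\hat s)\to N(0,1)$. The upper limit of the coverage of the Wald interval is strictly below its nominal level.*

*(c) If $\nu=o(\sqrt n)$, then $|Z|\to\infty$ in probability, and the coverage tends to zero.*

*Hence the intervals are asymptotically valid if and only if $n^{1/4}h\to\infty$.*

### 2.4 Removing the bias with one anchor item

Suppose that each individual also answers one common item, and that the selection rule ignores this response $y_{i0}$. Place the origin of the scale at the difficulty of that item. Let $I'$ be a fixed compact interval containing $I$ in its interior. Let $(\check\alpha,\check\beta)$ minimise

$$\ell(\theta)+n^{2/3}\sum_i\{\log(1+e^{\theta_i})-y_{i0}\theta_i\}\tag{4}$$

over $(I')^{r+t}$. Then let $\tilde\alpha$ minimise $\ell(\cdot,\check\beta)$ over $(I')^r$. Both problems are convex. Neither uses $\pi$, $h$ or the selection rule.

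**Theorem 4 (Oracle accuracy).** *Assume Conditions 1 and 2 and $\nu+k_0\lesssim\sqrt n$. Then*

$$\frac1r\sum_i(\tilde\alpha_i-\alpha_i-\xi_i)^2+\frac1t\sum_j(\check\beta_j-\beta_j-\zeta_j)^2=o_p(1/n).$$

*In particular, $\sqrt n(\tilde\alpha_i-\alpha_i)\to N(0,4)$ for each fixed $i$.*

The variance $4/n$ is that of a perfectly targeted test with known difficulties.

## 3 Discussion

Under adaptive testing, large degrees and connectivity do not determine the accuracy of the joint MLE. Its bias is governed by the information lost in targeting, which may be only logarithmic in the test length. Valid inference can be recovered by widening the selection window beyond $n^{-1/4}$, or by weighting one anchor item.

The results have limits. We assume that selection uses the correct difficulties and that abilities and difficulties occupy the same interval. The condition $nh^2\to\infty$ excludes selection without exposure control, and Condition 2 excludes Elo updates with a constant step. Finally, the results are asymptotic, and we report no numerical study. Since $\log n$ grows slowly, lower-order terms in $\nu$ may matter at practical test lengths.

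## 4 Appendix

Conditions 1 and 2 are assumed throughout, except where Condition 2 is being verified.

### 4.1 Preliminaries

Consider one individual. Let $\mathcal F_k$ be generated by $\alpha$ and the first $k$ items and responses. Put

$$b_k=\beta_{j_k},\quad x_k=b_k-\alpha,\quad \varepsilon_k=y_k-\mu(-x_k),\quad w_k=\mu'(x_k),\quad S_k=\sum_{l=1}^k\varepsilon_l .$$

Given $\mathcal F_{k-1}$ and $j_k$, the variable $\varepsilon_k$ has mean zero and variance $w_k$. Hence $\mathbb ES_k^2\le k/4$, and Azuma's inequality gives $\|S_k\|_q\lesssim\sqrt k$ for fixed $q$. The individual's score is $T=S_n-S_{k_0-1}$. We often use $0\le1/4-\mu'(x)\le x^2/16$.

Sums $\sum_k$ run over $k_0\le k\le n$. Let $\sigma_k=h+k^{-1/2}$ and $\Lambda=\sum_k1/k$. Condition 1 gives $\Lambda=\log(n/k_0)+O(1)\to\infty$ and

$$\sum_k\sigma_k\lesssim nh,\qquad\sum_k\sigma_k^2\lesssim\nu,\qquad\sum_k\sigma_k^4\lesssim1+nh^4=o(\nu).$$

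It also gives $\sqrt n=o(nh)$, $\nu\lesssim nh$, $k_0\nu=o(n)$ and $n=o(rh)$.

**Lemma 1.** *The following hold uniformly in $k\le n$, $s\in I$ and the items $j,j'$.*

*(i) $\mathbb E(|x_k|^q\mid\alpha)\lesssim\sigma_k^q$ for fixed $q$, and $\mathbb E[|x_k|1\{|s-\alpha|\le|x_k|\}]\lesssim\sigma_k^2$.*

*(ii) $|A_k|\asymp th$, $\ \mathbb P(j_k=j)\lesssim\sigma_k/(th)$, and $\mathbb E[|x_k|1\{j_k=j\}]\lesssim\sigma_k^2/(th)$.*

*(iii) If $k>n/2$ and $|\beta_j-\beta_{j'}|\le h$, then $\mathbb P(j,j'\in A_k)\gtrsim h$.*

*Proof.* The variable $z_k=|\tau_k-\alpha|+h$ dominates $|x_k|$. Given $\alpha$, it has Gaussian tails at scale $\sigma_k$. For $q=0,1$, the Cauchy–Schwarz inequality gives

$$\mathbb E[z_k^q1\{|s-\alpha|\le z_k\}]\lesssim\int\sigma_k^qe^{-c(s-a)^2/\sigma_k^2}\,da\lesssim\sigma_k^{q+1}.$$

This proves (i). A window contains $\asymp th$ items, of which at most $n=o(th)$ have been used. Also, $j\in A_k$ implies $|\beta_j-\alpha|\le z_k$. Conditioning on $\mathcal F_{k-1}$ now proves (ii).

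For (iii), $\alpha$ lies within $h/4$ of $(\beta_j+\beta_{j'})/2$ with probability $\gtrsim h$. Given such an $\alpha$, we have $|\tau_k-\alpha|\le h/4$ with probability $1-o(1)$. The conditional probability that $j$ or $j'$ has been used is $O(n/(th))=o(1)$. ∎

*Proof of Proposition 1.* Write $\tau=\tau_{k+1}$ and $U(a)=\sum_{l\le k}\{y_l-\mu(a-b_l)\}$. Optimality gives $U(\tau)(\tau-\alpha)\ge0$. By the mean value theorem, $U(\tau)=S_k-\tilde W(\tau-\alpha)$, where $\tilde W=\sum_{l\le k}\mu'(\tilde a-b_l)\gtrsim k$ and $\tilde a$ lies between $\tau$ and $\alpha$. Thus $|\tau-\alpha|\le|S_k|/\tilde W$, and Azuma's inequality gives Condition 2.

Next, $0\le k/4-\tilde W\lesssim\sum_{l\le k}x_l^2+k(\tau-\alpha)^2$. The right side has $L^2$ norm $O(kh^2+\log 2k)$. Since $\tilde W^{-2}\le16k^{-2}+Ck^{-3}(k/4-\tilde W)$, we obtain

$$\mathbb E(\tau_{k+1}-\alpha)^2\le\frac4k\Big\{1+O\Big(h^2+\frac{\log 2k}k\Big)\Big\}.$$

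Summing gives Condition 3. ∎

We next separate a vector of item errors into a smooth part and a rough part. Identify $f\in\mathbb R^t$ with the step function equal to $f_j$ on $I_j$. For $a\in I$, let $\bar a$ be the nearest point of $I$ at distance at least $h$ from its ends. Define the *smoothing* $F$ of $f$ and a seminorm $H=H(f)$ by

$$F(a)=\frac3{4h^3}\int_{-h}^h(h^2-s^2)f(\bar a+s)\,ds,\qquad H^2=\frac1{h^3}\iint_{s,s'\in I,\ |s-s'|\le h/2}\{f(s)-f(s')\}^2\,ds\,ds' .$$

Within $h$ of the ends, $F'=0$. Elsewhere,

$$\frac{h^2}3F'(a)=\int_{a-h}^{a+h}\frac{s-a}{2h}\{f(s)-F(a)\}\,ds.\tag{5}$$

Put $V(a)=h^{-1}\int_{I\cap[a-3h,a+3h]}\{f(s)-F(a)\}^2ds$.

**Lemma 2.** *We have $\int_I V\lesssim h^2H^2$, $\ \|F'\|_2\lesssim H$ and $\sum_j\{f_j-F(\beta_j)\}^2\lesssim th^2H^2$.*

*Proof.* Let $D(z)^2=\int\{f(s+z)-f(s)\}^2ds$, integrated over $s,s+z\in I$. Then $D(2z)\le2D(z)$. So replacing $h/2$ by $6h$ in the definition of $H$ changes it by at most a constant factor. Jensen's inequality gives

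$$\{f(s)-F(a)\}^2\lesssim h^{-1}\int_{I\cap[a-2h,a+2h]}\{f(s)-f(s')\}^2ds'.$$

Integrating over $|s-a|\le3h$ and over $a$ proves the first bound. Taking $a=\beta_j$, integrating over $s\in I_j$ and summing proves the third. The second follows because (5) gives $F'^2\lesssim V/h^2$. ∎

### 4.2 The information in one adaptive test

Let $\bar f$ be the average of $f_{j_k}$ over the retained steps. Define

$$\mathcal E=\mathcal E(f)=\mathbb E\sum_k(f_{j_k}-\bar f)^2,\qquad\Delta_k=f_{j_k}-F(\alpha).$$

All estimates below are uniform in $f$.

**Lemma 3.** *We have*

$$\mathbb E(\Delta_k^2\mid\alpha)\lesssim\sigma_kH^2,\qquad\mathbb E\Delta_k^2\lesssim\sigma_k^2H^2,\qquad nh^2H^2\lesssim\mathcal E\asymp\sum_k\mathbb E\Delta_k^2 .$$

*Moreover, $\sum_k\Delta_k^2\lesssim r\mathcal E/(nh)$ for every realisation of the test.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\Delta_k^2\le2\{f_{j_k}-F(b_k)\}^2+2|x_k|\int_I F'(s)^21\{|s-\alpha|\le|x_k|\}\,ds.\tag{6}$$

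The first two bounds follow from Lemmas 1 and 2 and $\mathbb P(j_k=j\mid\alpha)\lesssim1/(th)$.

For $k>n/2$, Lemma 1(iii) gives

$$\mathbb E(f_{j_k}-f_{j_{k-1}})^2\ge\mathbb E\operatorname{Var}(f_{j_k}\mid\mathcal F_{k-1})\gtrsim\frac h{(th)^2}\sum_{|\beta_j-\beta_{j'}|\le h}(f_j-f_{j'})^2\gtrsim h^2H^2 .$$

The sum of the left side over these $k$ is at most $4\mathcal E$. Hence $nh^2H^2\lesssim\mathcal E$.

We have $\sum_k\mathbb E\Delta_k^2=\mathcal E+(n-k_0+1)\mathbb E\{\bar f-F(\alpha)\}^2$. Sum the inequality $\{\bar f-F(\alpha)\}^2\le2(\bar f-f_{j_k})^2+2\Delta_k^2$ over $k>n/2$. This gives $n\mathbb E\{\bar f-F(\alpha)\}^2\lesssim\mathcal E+nh^2H^2\lesssim\mathcal E$, and proves the equivalence.

Finally, no item is repeated, so (6) gives

$$\sum_k\Delta_k^2\lesssim(th^2+n)H^2\lesssim(t/n+h^{-2})\mathcal E\lesssim r\mathcal E/(nh).\qquad∎$$

The next lemma identifies the source of the bias. Put $J(f)=\int_IF'\pi$. Integration by parts gives, for every absolutely continuous $g$,

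$$\Big|\int_Ig'\pi\Big|\lesssim\operatorname{osc}g.\tag{7}$$

**Lemma 4.** *For every $k$,*

$$\mathbb E(S_{k-1}\Delta_k)=J(f)+O(\sigma_k^{1/2}H).\tag{8}$$

*Furthermore, $\nu(\operatorname{osc}F)^2\lesssim\mathcal E$.*

*Proof.* Given $\alpha=a$, the probability of a history $(j_1,y_1,\dots,y_{k-1},j_k)$ is a product of response probabilities and selection probabilities. The latter do not involve $a$. So for any function $Y$ of this history,

$$\frac d{da}\mathbb E(Y\mid\alpha=a)=\mathbb E(YS_{k-1}\mid\alpha=a).\tag{9}$$

Let $g_k(a)=\mathbb E(f_{j_k}\mid\alpha=a)$. Since $\mathbb E(S_{k-1}\mid\alpha)=0$, we have $g_k'(a)=\mathbb E(S_{k-1}\Delta_k\mid\alpha=a)$. Lemma 3 gives $\sup|g_k-F|\lesssim\sigma_k^{1/2}H$. Applying (7) to $g_k-F$ proves (8).

As $\pi$ is bounded below, $\operatorname{osc}g_k\le\int|g_k'|\lesssim\sqrt k\|\Delta_k\|_2$. Therefore

$$\operatorname{osc}F\lesssim\sqrt k\|\Delta_k\|_2+\sigma_k^{1/2}H .$$

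Divide by $k$ and sum, using

$$H\sum_k\sigma_k^{1/2}/k\lesssim(1+\sqrt h\log n)H\lesssim\sqrt{\mathcal E}.\tag{10}$$

The Cauchy–Schwarz inequality yields $\Lambda\operatorname{osc}F\lesssim\sqrt{\Lambda\mathcal E}$. Also $nh^2(\operatorname{osc}F)^2\lesssim nh^2H^2\lesssim\mathcal E$. Together these prove the second claim. ∎

**Lemma 5.** *We have $\mathbb E(\sum_kx_k)^2=o(n\nu)$. Under Condition 3,*

$$\frac14\sum_k\mathbb E(x_k\Delta_k)=\nu J(f)+o(\sqrt{\nu\mathcal E}).\tag{11}$$

*Proof.* We treat the two parts of $x_k=(\tau_k-\alpha)+(b_k-\tau_k)$ separately.

*The target.* Apply (9) to $Y=\tau_k$, and apply (7) to $\mathbb E(\tau_k\mid\alpha=a)-a=O(k^{-1/2})$. This gives $\mathbb E\{(\tau_k-\alpha)S_{k-1}\}=1+O(k^{-1/2})$. By Condition 3,

$$\sum_k\mathbb E\Big(\tau_k-\alpha-\frac{4S_{k-1}}k\Big)^2\le(4+o(1))\Lambda-8\Lambda+4\Lambda+O(1)=o(\nu).$$

Using Lemma 3, (8) and (10), we conclude that

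$$\frac14\sum_k\mathbb E\{(\tau_k-\alpha)\Delta_k\}=\Lambda J(f)+o(\sqrt{\nu\mathcal E}).\tag{12}$$

*The window.* Let $k_1=\sqrt n/h$, so that $k_1=o(n)$ and $k_1h^2\to\infty$. For $k\ge k_1$, let $B_k$ be the event that $|\tau_k-\alpha|\le h(k_1h^2)^{-1/4}$ and $\alpha$ is at least $2h$ from the ends of $I$. Then $\mathbb P(B_k)\to1$ uniformly in these $k$.

Define $\psi=(\beta_j-\tau_k)/(|A_k||I_j|)$ on $I_j$ for $j\in A_k$, and $\psi=0$ elsewhere. Then

$$\mathbb E\{(b_k-\tau_k)\Delta_k\mid\mathcal F_{k-1}\}=\int\psi(s)\{f(s)-F(\alpha)\}\,ds.$$

Compare $\psi$ with $\psi_0(s)=(s-\alpha)1\{|s-\alpha|\le h\}/(2h)$. On $B_k$, continuity of the item density gives $|A_k||I_j|=(2+o(1))h$ for $j\in A_k$. The intervals of the used items have total length $o(h)$. Thus $\psi$ and $\psi_0$ are bounded, are supported within $3h$ of $\alpha$, and differ by $o(1)$ outside a set of length $o(h)$. In particular, $\|\psi-\psi_0\|_2^2=o(h)$.

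By (5), the last display therefore equals $h^2F'(\alpha)/3+o(h)\sqrt{V(\alpha)}$ on $B_k$. By the Cauchy–Schwarz inequality and Lemmas 2 and 3, both $(b_k-\tau_k)\Delta_k$ and $h^2F'(\alpha)$ have expectation $o(h^2H)$ on the complement of $B_k$. Hence

$$\mathbb E\{(b_k-\tau_k)\Delta_k\}=h^2J(f)/3+o(h^2H),\qquad k\ge k_1 .$$

The steps $k<k_1$ contribute $O(h\sqrt{k_1\mathcal E})=o(\sqrt{\nu\mathcal E})$ in total. Since $|J(f)|\lesssim H$ and $nh^2H\lesssim\sqrt{\nu\mathcal E}$,

$$\frac14\sum_k\mathbb E\{(b_k-\tau_k)\Delta_k\}=\frac{nh^2}{12}J(f)+o(\sqrt{\nu\mathcal E}).$$

Adding (12) proves (11).

For the first claim, Condition 2 gives $\|\sum_k(\tau_k-\alpha)\|_2\lesssim\sqrt n$. The martingale part of $\sum_k(b_k-\tau_k)$ has norm $O(\sqrt n\,h)$. The conditional means $\int\psi$ are bounded by $h$ and are $o(h)$ on $B_k$, so their sum has norm $o(nh)$. All three bounds are $o(\sqrt{n\nu})$. ∎

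### 4.3 The existence of the MLE

We now consider all individuals, and write $x_e,\varepsilon_e,w_e,\Delta_e$ for the quantities attached to a response $e$. Put $m=rn/t\gtrsim n$ and $\eta=\sqrt{\log r/n}$. Give node $u$ the weight $d_u=n$ if it is an individual and $d_u=m$ if it is an item.

For $\delta\in\mathbb R^{r+t}$, let $f$ be its item part and $F$ the smoothing of $f$. Write

$$\nabla_e\delta=\delta_i-f_j=\{\delta_i-F(\alpha_i)\}-\Delta_e,\qquad\|\delta\|^2=\sum_e(\nabla_e\delta)^2 .$$

**Lemma 6.** *There is an event $\Omega$, with probability tending to one, on which the following hold. Every node $u$ has degree $\asymp d_u$, and*

$$|T_u|\lesssim\eta d_u,\qquad\sum_{e\ni u}|x_e|\lesssim\nu\eta d_u,\qquad|\omega_u|\lesssim\eta,\qquad\sum_ex_e^2\lesssim r\nu.\tag{13}$$

*For every $\delta$,*

$$r\mathcal E(f)+r\nu(\operatorname{osc}F)^2+\sum_ud_u\{\delta_u-F(\theta_u^*)\}^2\lesssim\|\delta\|^2.\tag{14}$$

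*Proof.* By Lemma 1, an individual gives a retained response to item $j$ with probability $\asymp n/t$. So $\mathbb EW_j\asymp m$. The same lemma gives $\mathbb E\sum_{e\ni j}|x_e|\lesssim m\nu/(nh)$. Each sum at item $j$ consists of $r$ independent bounded terms and has variance $O(m)$. Bernstein's inequality and a union bound prove the claims for items.

For individuals, use Azuma's inequality and the bound $|x_k|\lesssim h+\sqrt{\log r/k}$. By Condition 2, the latter holds for all responses with probability tending to one. The last bound in (13) follows from Chebyshev's inequality, since $\|\sum_kx_k^2\|_2\lesssim\nu$.

For (14), we use the following form of the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). Let $Q_1,\dots,Q_r$ be independent, identically distributed, nonnegative quadratic forms on $\mathbb R^t$ with $Q_i\le R\,\mathbb EQ_1$. Then

$$\tfrac r2\,\mathbb EQ_1\le\sum_iQ_i\le2r\,\mathbb EQ_1$$

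with probability at least $1-2te^{-r/(8R)}$.

By Lemma 3, this applies to both $\sum_k(f_{j_k}-\bar f)^2$ and $\sum_k\Delta_k^2$, with $r/R\gtrsim nh\gg\log t$. The first form gives $\|\delta\|^2\ge r\mathcal E/2$. The second gives

$$n\sum_i\{\delta_i-F(\alpha_i)\}^2\lesssim\|\delta\|^2+\sum_e\Delta_e^2\lesssim\|\delta\|^2 .$$

The remaining terms of (14) are $O(r\mathcal E)$ by Lemmas 2–4. ∎

On $\Omega$, (14) shows that $\|\delta\|=0$ only for constant $\delta$. So the graph is connected, and $\ell$ is strictly convex modulo shifts. Define the score and its dual norm by

$$G_\theta(\delta)=\sum_e\{y_e-\mu(\theta_i-\theta_j)\}\nabla_e\delta,\qquad\|G\|_*=\sup_{\|\delta\|>0}\frac{|G(\delta)|}{\sqrt r\,\|\delta\|}.$$

We will compare the MLE with $\theta^0=\theta^*+\omega$ and $\theta^1=\theta^0+\theta^*/\nu$.

**Lemma 7.** *Let $\theta^\circ\in\{\theta^0,\theta^1\}$ and $\gamma=\|G_{\theta^\circ}\|_*/\sqrt\nu$. On $\Omega$, if $r$ is large and $\gamma$ is below a small constant, then the MLE exists. The difference $\delta=\hat\theta-\theta^\circ$ satisfies*

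$$\|\delta\|^2\lesssim G_{\theta^\circ}(\delta),\qquad|\delta|_2\lesssim\gamma,\qquad|\delta|_\infty\lesssim\gamma+\eta\log r .$$

*Proof.* Let $\tilde\theta=\theta^\circ+\delta$ minimise $\ell$ subject to $\max_u|\delta_u|\le1$. All logits are bounded on this box. So for every vector $\phi$,

$$(G_{\theta^\circ}-G_{\tilde\theta})(\phi)=\sum_e\tilde w_e\nabla_e\delta\,\nabla_e\phi,\qquad\tilde w_e\asymp1.\tag{15}$$

The direction $-\delta$ is feasible at $\tilde\theta$, so $G_{\tilde\theta}(\delta)\ge0$. Hence $\|\delta\|^2\lesssim G_{\theta^\circ}(\delta)$, and therefore $\|\delta\|^2\lesssim r\nu\gamma^2$. By (14), $\operatorname{osc}F\lesssim\gamma$ and $|\delta|_2\lesssim\gamma$.

For the entrywise bound, call $\sum_{u\in U}d_u$ the volume of a node set $U$. We first claim that

$$\sum_ud_u\phi_u^2\lesssim\|\phi\|^2\tag{16}$$

if the support of $\phi$ has volume at most $c_0rnh$, for a small constant $c_0$. By Jensen's inequality, the smoothing $\Phi$ of the item part of $\phi$ satisfies $\sup\Phi^2\lesssim(rnh)^{-1}\sum_ud_u\phi_u^2$. Summing over the support and using (14) gives

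$$\sum_ud_u\phi_u^2\le C\|\phi\|^2+Cc_0\sum_ud_u\phi_u^2,$$

which proves (16).

Let $v(s)$ be the volume of $\{u:\delta_u>s\}$. Put $s_0=\max F+C_0\gamma$, with $C_0$ large. By (14) and $\nu\lesssim nh$, we have $v(s_0)\le c_0rnh$.

For $s\ge s_0$, take $\phi=(\delta-s)_+$. Since $s\ge-1$, the direction $-\phi$ is feasible, so $G_{\tilde\theta}(\phi)\ge0$. Also $\nabla_e\delta\,\nabla_e\phi\ge(\nabla_e\phi)^2$. By (13), the coefficient of $\phi_u$ in $G_{\theta^\circ}(\phi)$ is $O(\eta d_u)$. Thus (15) and (16) give

$$\sum_ud_u\phi_u^2\lesssim\eta\sum_ud_u\phi_u,\qquad\text{and so}\qquad\sum_ud_u\phi_u^2\lesssim\eta^2v(s).$$

It follows that $v(s+C\eta)\le v(s)/2$. The total volume is $2rn$, so the level set is empty after $O(\log r)$ such steps. The same argument applies to $-\delta$.

All coordinates of $\delta$ therefore lie within $O(\gamma+\eta\log r)$ of one constant. Since $\eta\log r\to0$, subtracting that constant gives an interior point of the box with the same likelihood. By convexity, this point is a global minimiser. ∎

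### 4.4 Proof of Theorem 1

Put $e_n=(nh)^{-1/2}+(k_0/n)^{1/2}+\nu/n$. Since $\nu^{-1/2}+(\nu/n)^{1/2}\ge2n^{-1/4}$, Condition 1 gives

$$e_n/\sqrt\nu=o(1/\nu+n^{-1/2}).\tag{17}$$

**Lemma 8.** *$\|G_{\theta^0}-rJ\|_*=O_p(e_n)$, where $J$ acts on the item part.*

*Proof.* For a linear functional $L$ of $f$ that vanishes on constants, let $|L|_{\mathcal E}=\sup_f|L(f)|/\sqrt{\mathcal E(f)}$. This is a nonrandom Hilbert norm. On $\Omega$, (14) gives $\|L\|_*\lesssim|L|_{\mathcal E}/r$.

We need a leave-one-out bound. If the Hilbert-valued variables $Y_k$ depend only on one individual's ability and test, then

$$\mathbb E\Big|\sum_k\zeta_{j_k}Y_k\Big|^2\lesssim\frac1n\,\mathbb E\sum_k|Y_k|^2.\tag{18}$$

To prove it, remove that individual's terms from $\zeta$. The resulting vector is independent of the individual. By martingale orthogonality, its coordinates are centred and uncorrelated, with variances $O(1/m)$. Since the $j_k$ are distinct, it contributes the factor $O(1/m)$. The removed terms are $O(1/m)$ in each coordinate, so they contribute the factor $O(n/m^2)$. As $m\gtrsim n$, (18) follows.

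Fourth moments of independent sums give $\mathbb ET_j^4+\mathbb E(W_j-\mathbb EW_j)^4\lesssim m^2$. With the degree bounds and $\mathbb ET_i^4\lesssim n^2$, this yields

$$\sum_e(\xi_i^4+\zeta_j^4)=O_p(r/n).\tag{19}$$

By Taylor's formula, we may therefore replace $G_{\theta^0}(\delta)$ by $\sum_e\rho_e\nabla_e\delta$, where $\rho_e=\varepsilon_e-w_e\xi_i+w_e\zeta_j$. The error has dual norm $O_p(n^{-1/2})$. With $\rho_i=\sum_{e\ni i}\rho_e$,

$$\sum_e\rho_e\nabla_e\delta=\sum_i\rho_i\{\delta_i-F(\alpha_i)\}+\sum_ew_e\xi_i\Delta_e-\sum_e(\varepsilon_e+w_e\zeta_j)\Delta_e.$$

*First term.* We have $\rho_i=T_i(1-4W_i/n)+\sum_{e\ni i}w_e\zeta_j$ and $\|1-4W_i/n\|_4\lesssim(k_0+\nu)/n$. By (18),

$$\mathbb E\rho_i^2\lesssim ne_n^2.\tag{20}$$

By (14), the first term has dual norm $O_p(e_n)$.

*Second term.* This is a sum of $r$ independent copies of $L(f)=\xi\sum_kw_k\Delta_k$. The last claim of Lemma 3 gives $\mathbb E|L|_{\mathcal E}^2\lesssim r/(nh)$. So the sum differs from $r\mathbb EL$ by $O_p((nh)^{-1/2})$ in dual norm.

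In $\mathbb EL(f)=n^{-1}\sum_k\mathbb E(4w_kT\Delta_k)$, replacing $4w_k$ by $1$ costs at most

$$\frac Cn\sum_k\|T\|_4\|x_k^2\|_4\|\Delta_k\|_2\lesssim(n^{-1/2}+h^2)\sqrt{\mathcal E}.$$

The martingale property gives $\mathbb E(T\Delta_k)=\mathbb E(S_{k-1}\Delta_k)-\mathbb E(S_{k_0-1}\Delta_k)$. The subtracted terms contribute $O(\sqrt{k_0\mathcal E/n})$. By (8), the others contribute

$$J(f)+O\big((\sqrt h+k_0/n)H\big).$$

Hence $|\mathbb EL-J|_{\mathcal E}\lesssim e_n$.

*Third term.* Write $\Delta_e=\{f_j-F(\beta_j)\}+\Gamma_e(f)$, where $\Gamma_e(f)=F(\beta_j)-F(\alpha_i)$. The first part gives

$$\sum_jT_j(1-W_j/\mathbb EW_j)\{f_j-F(\beta_j)\}.$$

Each coefficient has a bounded second moment. By (14), the squared dual norm is $O_p(t/(rm))=O_p(1/n)$.

For the second part, $|\Gamma_e|_{\mathcal E}^2\lesssim|x_e|/(nh^2)$, so $\mathbb E\sum_{e\ni i}|\Gamma_e|_{\mathcal E}^2\lesssim1/h$. Martingale orthogonality gives $\mathbb E|\sum_e\varepsilon_e\Gamma_e|_{\mathcal E}^2\lesssim r/h$. Applying (18) to each individual, and then the triangle inequality, gives $\mathbb E|\sum_ew_e\zeta_j\Gamma_e|_{\mathcal E}^2\lesssim r^2/(nh)$. Both sums have dual norm $O_p(e_n)$. ∎

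*Proof of Theorem 1.* By (7) and (14), $\|rJ\|_*\lesssim\nu^{-1/2}$ on $\Omega$. By Lemma 8 and (17), Lemma 7 applies to $\theta^0$ with $\gamma=O_p(1/\nu+n^{-1/2})$. Since $|\omega|_\infty\lesssim\eta$, this proves existence and the upper bound.

Now let $\nu\eta\to0$, so that $e_n\sqrt\nu\to0$. Put $\delta=\hat\theta-\theta^0$. The smoothing of $\beta$ is within $O(h)$ of the identity function, so (7) gives $J(\beta)=1+O(h)$. Also $\|\theta^*\|^2=\sum_ex_e^2\lesssim r\nu$. By Lemma 8 and (15),

$$r(1+o_p(1))=G_{\theta^0}(\theta^*)=(G_{\theta^0}-G_{\hat\theta})(\theta^*)\lesssim\|\delta\|\sqrt{r\nu}.$$

Thus $\|\delta\|^2\gtrsim r/\nu$ with probability tending to one. On the other hand, Lemmas 7 and 8 give

$$\|\delta\|^2\lesssim r\operatorname{osc}F+o_p(\sqrt{r/\nu})\|\delta\|.$$

Therefore $2|\delta|_\infty\ge\operatorname{osc}F\gtrsim1/\nu$. Since $|\omega|_\infty\lesssim\eta=o(1/\nu)$, the lower bound follows. ∎

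### 4.5 Proofs of Theorem 2 and Corollary 1

*Proof of Theorem 2.* On $\Omega$, the mean value theorem gives

$$(G_{\theta^1}-G_{\theta^0})(\delta)=\frac1\nu\sum_e\tilde w_ex_e\nabla_e\delta,\qquad|\tilde w_e-1/4|\lesssim x_e^2+\eta^2 .$$

Since $\sum_ex_e^2(x_e^2+\eta^2)^2=o_p(r\nu)$, replacing $\tilde w_e$ by $1/4$ costs $o_p(\nu^{-1/2})$ in dual norm. What remains is

$$\frac1{4\nu}\sum_i\Big(\sum_{e\ni i}x_e\Big)\{\delta_i-F(\alpha_i)\}-\frac1{4\nu}\sum_ex_e\Delta_e .$$

The first term has dual norm $o_p(\nu^{-1/2})$, by (14) and the first claim of Lemma 5.

The second is a sum over independent individuals. By Lemma 3, each summand has expected squared $|\cdot|_{\mathcal E}$ norm $O(r/(nh\nu))$. So its fluctuation has dual norm $O_p((nh\nu)^{-1/2})$. By (11), its mean is $-rJ$ up to $o(\nu^{-1/2})$ in dual norm.

This cancels the term $rJ$ in Lemma 8, and we obtain

$$\|G_{\theta^1}\|_*=O_p(e_n)+o_p(\nu^{-1/2}).$$

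By (17), Lemma 7 applies to $\theta^1$ with $\gamma=o_p(1/\nu+n^{-1/2})$. This proves (2) and, since $|\omega|_\infty\lesssim\eta$, also (1). ∎

To verify (3), take $f=\beta$ in (11). Then $\Delta_k-x_k=\alpha-F(\alpha)$. This is $O(h)$ within $h$ of the ends of $I$ and $O(1/t)$ elsewhere, so $\sum_k\mathbb E(\Delta_k-x_k)^2=o(\nu)$. Hence $\mathcal E(\beta)\lesssim\nu$ and $\sum_k\mathbb Ex_k^2=(4+o(1))\nu$. Now use $1-4\mu'(x)=x^2/4+O(x^4)$.

*Proof of Corollary 1.* We have $(\log r)^{3/2}/\sqrt n\le n^{-1/8}$, so (a) follows from (1).

For (b), first let $K=K_r\to\infty$ with $K_r\le\log n$, along any subsequence of $r$. Condition 1 holds and $\nu\sim K_r/12$. Also, $|\theta^*|_2$ converges in probability to a constant $c>0$. By (1), $K_r|\hat\theta-\theta^*|_2\to12c$ in probability.

Suppose that (b) failed for some $\epsilon$ and arbitrarily large fixed $K$. For each such $K$, choose $r$ so large that $K\le\log n$ and the probability in (b) is below $1-\epsilon$. This produces a sequence that contradicts the preceding limit. ∎

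### 4.6 Proof of Theorem 3

By exchangeability, two fixed individuals may be replaced by two chosen at random. For either kind of pair, (2) and Markov's inequality then give

$$(\hat\theta_u-\hat\theta_{u'})-(\theta_u^*-\theta_{u'}^*)=\frac{\theta_u^*-\theta_{u'}^*}\nu+\omega_u-\omega_{u'}+o_p\Big(\frac1\nu+\frac1{\sqrt n}\Big).$$

Let $\bar W_u=n/4$ for an individual and $\bar W_u=\mathbb EW_u$ for an item. Then $W_u/\bar W_u\to1$ in probability, and Theorem 1 gives $\hat W_u/W_u\to1$. So $\hat s/\bar s\to1$, where $\bar s^2=1/\bar W_u+1/\bar W_{u'}\asymp1/n$.

Condition on the pair and its true parameters. For individuals, $T_u$ and $T_{u'}$ are independent martingales with bounded increments and predictable variations $(1+o_p(1))n/4$. For items, they are uncorrelated sums of bounded terms over independent individuals, with variances of order $m$. The martingale and Lindeberg central limit theorems, respectively, give $(\omega_u-\omega_{u'})/\bar s\to N(0,1)$ conditionally.

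The remaining shift in $Z$ has order $\sqrt n\,|\theta_u^*-\theta_{u'}^*|/\nu$, and $\theta_u^*-\theta_{u'}^*$ has a continuous limiting distribution. A nonzero shift strictly reduces the normal probability of a symmetric interval. This proves (a)–(c). The last statement follows by passing to subsequences, since $\log(n/k_0)=o(\sqrt n)$. ∎

### 4.7 Proof of Theorem 4

Put $M=n^{2/3}$ and

$$\|\delta\|_M^2=\|\delta\|^2+M\sum_i\delta_i^2,\qquad\mathcal E_M=\mathcal E+M\|F\|_2^2,\qquad\kappa=(Mnh^2)^{-1/2}=o(M/n).$$

With probability tending to one, the empirical distribution function of the abilities is uniformly within $n^{-1/2}$ of the true one. Integration by parts then gives

$$\|F\|_2^2\lesssim r^{-1}\sum_iF(\alpha_i)^2+n^{-1/2}\|F\|_2\|F'\|_2 .$$

Hence $\|F\|_2^2\lesssim r^{-1}\sum_iF(\alpha_i)^2+\|F'\|_2^2/n$. By (14) and $nh^2\lesssim M$,

$$r\mathcal E_M\lesssim\|\delta\|_M^2,\qquad\sup F^2\lesssim\|F\|_2^2+\|F\|_2\|F'\|_2\lesssim\kappa\,\mathcal E_M.\tag{21}$$

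Let $\varepsilon_{i0}=y_{i0}-\mu(\alpha_i)$, $w_{i0}=\mu'(\alpha_i)$ and

$$\chi_i=\frac{M\varepsilon_{i0}}{W_i+Mw_{i0}}=O(n^{-1/3}).$$

On $\Omega$, the point $\theta^2=\theta^0+(\chi,0)$ lies in $(I')^{r+t}$ for large $r$. By the choice of $\chi$, the score of (4) at $\theta^2$ is

$$G_{\theta^0}(\delta)+\sum_i\chi_i\sum_{e\ni i}w_ef_j-M\sum_iw_{i0}\xi_i\delta_i+R(\delta),$$

where $R$ collects the Taylor remainders. Call $\sup_\delta G(\delta)^2/(r\|\delta\|_M^2)$ the *size* of a functional $G$. We show that each of the four terms has size $o_p(M/n)$.

1. By Lemma 8, (7) and (21), the first term has size $O_p(\kappa+e_n^2)$. Here $e_n^2\lesssim n^{-1/2}$.

2. The second term is a sum of independent centred functionals, because $\varepsilon_{i0}$ has mean zero given the ability and the adaptive test. By Lemmas 2 and 3 and (21), $(\sum_{e\ni i}w_ef_j)^2\lesssim(t+n^2\kappa)\mathcal E_M$. Its size is therefore $O_p((M/n)^2(t+n^2\kappa)/r)$. Since $t\lesssim r$ and $n\lesssim rh$, this is $O_p((M/n)^{3/2})$.

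3. In the third term, write $\delta_i=\{\delta_i-F(\alpha_i)\}+F(\alpha_i)$. By (14), the first part has size $O_p(M^2/n^2)$. The second is a sum of independent centred functionals, because $\mathbb E(\xi_i\mid\alpha_i)=0$. By (21), it has size $O_p(M^2\kappa/(rn))$.

4. Since $|\mu''(z)|\lesssim|z|$ and $\eta\le n^{-1/3}$, the remainder on an adaptive response is $O(n^{-2/3}(|x_e|+n^{-1/3}))$. On an anchor response it is $O(n^{-2/3})$ before weighting. So $R$ has size $O(n^{-4/3}(\nu+n^{1/3}+M))=O(n^{-2/3})$.

Let $\delta=(\check\alpha,\check\beta)-\theta^2$. Strong convexity on the box, used as in (15), gives $\|\delta\|_M^2=o_p(rM/n)$. The item part is $f=\check\beta-\beta-\zeta$, and

$$m\sum_jf_j^2\lesssim\sum_ef_j^2\le2\|\delta\|^2+2n\sum_i\delta_i^2=o_p(r).\tag{22}$$

Since $mt=rn$, this proves the claim for items.

Each individual's objective in the second minimisation has curvature $\gtrsim n$ on $I'$. Evaluating its derivative at $\alpha_i+\xi_i$ gives

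$$|\tilde\alpha_i-\alpha_i-\xi_i|\lesssim\frac{|\rho_i|}n+\frac1n\sum_{e\ni i}(\xi_i^2+\zeta_j^2+|f_j|).$$

By (19), (20) and (22), the mean square of the right side over $i$ is $o_p(1/n)$. The normal limit follows from exchangeability and the martingale central limit theorem, as in Section 4.6. ∎
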